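\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\vect}{\mathtt{vec}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\X}{\mathcal{X}}
\newtheorem{ass}{Condition}
\newtheorem{Thm}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\bf Perturbation bounds for Kronecker product regression via two Frobenius norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the main theorem of \citet{CT}, which bounds the singular value and singular subspace errors of the KRO-PRO-FAC estimator in the model $Y_i=\sum_k\beta_{1k}X_i\beta_{2k}^\top+E_i$. As printed, the theorem is false: we give Gaussian noise that satisfies its hypotheses and violates both conclusions. We correct the noise level in the bounds and give a short proof of the corrected theorem. The proof rests on Weyl's inequality and one Gaussian integral. It needs no $\epsilon$-net, no $\sin$-$\Theta$ theorem, and no bound on the spectral norm of a random matrix beyond $\|W\|\le\|W\|_F$. When the noise covariance has spectral norm and largest diagonal entry of constant order, we recover the printed bounds with a better dependence on the predictor dimensions. For Gaussian noise and Kronecker rank one, we recover them in every case in which they are true.
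\end{abstract}

\section{Introduction}

Regression problems in imaging and electroencephalography often have a whole matrix as the response. A parsimonious model for responses $Y_i\in\Re^{p_1\times p_2}$ and predictors $X_i\in\Re^{q_1\times q_2}$ is
\begin{equation}\label{eq:model}
Y_i=\sum_{k=1}^d\beta_{1k}X_i\beta_{2k}^\top+E_i,\qquad i=1,\dots,n.
\end{equation}
\citet{DC} treated the case $d=1$ by maximum likelihood. For responses whose dimensions exceed the sample size, \citet{CT} proposed the KRO-PRO-FAC algorithm. It rearranges the least squares estimate as in \citet{VLP}, obtaining a rank-$d$ matrix $M$ plus a noise matrix $W$, and then truncates the SVD. Their Theorem~1 bounds the resulting errors in the singular values and singular subspaces of $M$.

Their argument reduces both errors to the spectral norm $\|W\|$ by the theorems of Weyl and \citet{Wedin}. It then cuts $W$ into $q_1q_2$ blocks and takes a union bound over two $\epsilon$-nets for each block. One can shorten this by treating $W$ as a whole. The nets can also be exchanged for spherical averages \citep{LPC}, and related norm bounds follow from variational inequalities \citep{Bahmani} or moments of random rank-one projections \citep{DM}. Each of these routes still requires a sharp estimate of $\|W\|$.

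In this paper we show that no such estimate is needed. The signal assumed by Chen and Tang is so strong that it dominates even the \emph{Frobenius} norm of $W$. The part of $W$ orthogonal to both singular subspaces of $M$ is therefore harmless. The remainder $T$ lies in a fixed linear space of dimension at most $d(p_1q_1+p_2q_2)$, and its Frobenius norm already has the desired size. The only probabilistic task is thus to bound the Euclidean lengths of two random vectors, $W$ and $T$.

The tools are known. The splitting of $W$ is the tangent space decomposition of low-rank recovery \citep{CR}. The closest work is that of \citet{VCR}, who identify $T$ as the first-order error of the truncated SVD and compute its mean square for white noise. That a small perturbation with $T=0$ leaves the truncated SVD unchanged is noted, for example, in \citet[Section~3.4]{Huang}. Our two coupled singular vector equations follow the idea of \citet{Wedin}; see \citet{CZ} for finer blockwise bounds. The Gaussian integral is the device of \citet{HKZ}. We prove what we need from these sources. Our contribution is to observe that they make the random matrix estimate unnecessary here, and to correct the statement.

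A correction cannot be avoided. The printed bounds see only the diagonal of the noise covariance, and they fail when the entries within a column of $E_i$ are strongly correlated. Section~\ref{sec:method} recalls the estimator, Section~\ref{sec:theory} states the corrected theorem and its sharpness, and Section~\ref{sec:example} gives the counterexample. The proofs of the positive results are in the appendix.

\section{Methodologies}\label{sec:method}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix or linear operator. Matrices of a given size form a Euclidean space with inner product $\langle A,B\rangle=\tr(A^\top B)$ and norm $\|\cdot\|_F$. All parameters except $d$ may vary with $n$. Constants do not depend on $n$, and $a_n\ll b_n$ means $a_n/b_n\to0$.

\subsection{The KRO-PRO-FAC estimate}

Put $\nu=\sum_k\beta_{2k}\otimes\beta_{1k}$, so that Eq.~\eqref{eq:model} reads $\vect(Y_i)=\nu\,\vect(X_i)+\vect(E_i)$. Let $\X$ be the $n\times q_1q_2$ matrix with rows $\vect(X_i)^\top$. We treat $\X$ as fixed; for a random design independent of the noise, the results hold conditionally on $\X$. The least squares estimate is
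\begin{equation}\label{eq:ols}
\tilde\nu=\nu+\sum_{i=1}^n\vect(E_i)c_i^\top,\qquad c_i=(\X^\top\X)^{-1}\vect(X_i),
\end{equation}
and $\sum_ic_ic_i^\top=(\X^\top\X)^{-1}$.

The rearrangement $R:\Re^{p_1p_2\times q_1q_2}\to\Re^{p_2q_2\times p_1q_1}$ is the linear map with $R(\beta_2\otimes\beta_1)=\vect(\beta_2)\vect(\beta_1)^\top$. It only permutes entries, so it preserves inner products. Set
\[
M=R(\nu),\qquad \tilde M=R(\tilde\nu),\qquad W=\tilde M-M.
\]
As in \citet{CT}, $M$ has rank $d$. Let $M=UDV^\top$ be its compact SVD, with singular values $\sigma_1\ge\dots\ge\sigma_d>0$. Let $\hat M=\hat U\hat D\hat V^\top$ be the rank-$d$ truncated SVD of $\tilde M$, with singular values $\hat\sigma_1\ge\dots\ge\hat\sigma_d$. The KRO-PRO-FAC estimate is $\hat\nu=R^{-1}(\hat M)$.

\subsection{Tangent and normal components}

Let $P=I-UU^\top$ and $Q=I-VV^\top$. Since $\|P\hat U\|^2=1-\sigma_{\min}^2(U^\top\hat U)$, and likewise for $V$, the subspace error is
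\[
s:=\max\{\|\sin\Theta(U,\hat U)\|,\|\sin\Theta(V,\hat V)\|\}=\max\{\|P\hat U\|,\|Q\hat V\|\}.
\]
The map $A\mapsto PAQ$ is an orthogonal projection of rank $(p_1q_1-d)(p_2q_2-d)$. Hence $\Pi(A)=A-PAQ$ is an orthogonal projection of rank at most $d(p_1q_1+p_2q_2)$. We split the noise as
\[
W=T+N,\qquad T=\Pi(W),\qquad N=PWQ.
\]

\section{Theoretical Results}\label{sec:theory}

We begin with the dimensions, the signal and the design.

\begin{ass}\label{c1}
The dimensions satisfy $q_1/q_2=\Theta(1)$, $p_1/p_2=\Theta(1)$, $q_1q_2\ll n$ and $\ln n=O(p_1q_1)$. Moreover $\sigma_k=\Theta(p_1)$ for $k\le d$, and $\lambda_{\min}(\X^\top\X)\ge cn$ for a constant $c>0$.
\end{ass}

\begin{remark}
This is Condition~1 of \citet{CT} with two tacit requirements written out. They print $\sigma_k=O(p_1)$, but their proof uses the matching lower bound. They also use the bound on the design to obtain the factor $n^{-1/2}$. Some such requirements are necessary, since scaling $\nu$ or $\X$ towards zero leaves pure noise. The relation $\ln n=O(p_1q_1)$ follows from the assumption $n\ll\min\{p_1q_1,p_2q_2\}$ in their model. We do not need their assumption $\ln p_i=o(n)$.
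\end{remark}

\begin{definition}
A mean zero random variable $Z$ is sub-Gaussian with variance proxy $\tau^2$ if $\PP(|Z|>t)\le2e^{-t^2/(2\tau^2)}$ for all $t>0$. A random vector $\xi$ is sub-Gaussian with covariance proxy $I$ if, for every $w\neq0$, the variable $w^\top\xi$ is sub-Gaussian with variance proxy $\|w\|^2$.
\end{definition}

We use this definition in its standard exponential form \citep[Proposition~2.5.2]{Ver}: there is an absolute constant $K$ such that
\begin{equation}\label{eq:mgf}
\E e^{w^\top\xi}\le e^{K\|w\|^2/2}\qquad\text{for all }w.
\end{equation}

\begin{ass}\label{c2}
$\vect(E_i)=\Sigma^{1/2}\xi_i$, where the $\xi_i$ are independent and sub-Gaussian with covariance proxy $I$. The matrix $\Sigma$ is positive definite, and its largest diagonal entry $\omega$ is $O(1)$.
\end{ass}

Chen and Tang assume in addition that $\Sigma=\operatorname{diag}(\Sigma_1,\dots,\Sigma_{p_2})$ with $p_1\times p_1$ blocks, which we do not need. Their Theorem~1 asserts that, with probability at least $1-n^{-3}$,
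\begin{equation}\label{eq:printed}
\max_{k\le d}|\hat\sigma_k-\sigma_k|\le C\varepsilon_n,\qquad s\le\frac{C\varepsilon_n}{\sqrt{p_1p_2}},
\end{equation}
where
\[
\varepsilon_n=q_1q_2\,\omega\,\frac{\sqrt{p_1}+\sqrt{p_2}+\ln p_1+\ln p_2}{\sqrt n}.
\]

To describe the correct noise level, define an operator $\Gamma$ by $\Gamma(R(A))=R(\Sigma A(\X^\top\X)^{-1})$. This is the matrix $(\X^\top\X)^{-1}\otimes\Sigma$ in permuted coordinates, and for standard normal $\xi_i$ it is the covariance of $W$. Put
\[
\rho_n^2=\tr(\Pi\Gamma\Pi)+\|\Pi\Gamma\Pi\|\ln n .
\]

\begin{Thm}\label{thm}
Let Eq.~\eqref{eq:model} hold with $d$ fixed, and assume Conditions~\ref{c1} and~\ref{c2}. There is a constant $C$ such that, on one event of probability at least $1-n^{-3}$,
\begin{equation}\label{eq:main}
\max_{k\le d}|\hat\sigma_k-\sigma_k|\le C\rho_n,\qquad s\le\frac{C\rho_n}{\sqrt{p_1p_2}}.
\end{equation}
Furthermore,
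\begin{equation}\label{eq:rho}
\rho_n\le C\,\|\Sigma\|^{1/2}\,\frac{\sqrt{p_1q_1}+\sqrt{p_2q_2}}{\sqrt n}.
\end{equation}
\end{Thm}

The printed bounds \eqref{eq:printed} follow whenever $\|\Sigma\|=O(q_1^3\omega^2)$. In particular, if $\|\Sigma\|$ and $\omega$ are of constant order, they hold without the logarithms and with $\sqrt{q_1}$ in place of $q_1q_2$. This includes the AR(1) covariance in the simulations of \citet{CT}, which is not block diagonal. Under their block diagonal assumption alone we have $\|\Sigma\|\le\omega p_1$, so $s=O(\sqrt{q_1/n})$ and the subspaces are still estimated consistently.

The theorem also controls the error in $\hat\nu$.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm} there is a constant $C$ such that, with probability at least $1-n^{-3}$,
\[
\frac{\|\hat\nu-\nu\|_F}{\|\nu\|_F}\le\frac{C\rho_n}{\sqrt{p_1p_2}}.
\]
The right side is $O((np)^{-1/2})$ if $p_1=p_2=p$ and $q_1$, $q_2$, $\|\Sigma\|$ are bounded.
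\end{corollary}

Our last result shows that $\rho_n$ cannot be improved for any rank-one Gaussian model. It is not used in the proof of Theorem~\ref{thm}.

\begin{proposition}\label{prop}
In the setting of Theorem~\ref{thm}, let $d=1$ and let the $\xi_i$ be standard normal. Suppose that Eq.~\eqref{eq:main} holds with probability at least $1-n^{-3}$ when $\rho_n$ is replaced by a deterministic $b_n>0$. Then $\rho_n=O(b_n)$. Hence the assertion \eqref{eq:printed} is true if and only if $\rho_n=O(\varepsilon_n)$.
\end{proposition}

\section{A counterexample to the printed bounds}\label{sec:example}

Take $d=q_1=q_2=1$, $X_i=1$ and $p_1=p_2=p=n^2$. Let $\beta_{11}=\beta_{21}=\mathbf 1$, the all-ones vector in $\Re^p$. Let the columns of the $E_i$ be independent $\mathcal N(0,I+\mathbf 1\mathbf 1^\top)$ vectors. Then $\Sigma$ is positive definite and block diagonal, $\omega=2$, and $M=p\,uv^\top$ with $u=v=\mathbf 1/\sqrt p$. All hypotheses of \citet{CT}, stated or tacit, are met. The assertion \eqref{eq:printed} becomes
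\[
|\hat\sigma_1-\sigma_1|=O(n^{1/2}),\qquad s=O(n^{-3/2}).
\]

We first note that whenever $d=1$, with singular vectors $u,v$ and estimates $\hat u,\hat v$,
\begin{equation}\label{eq:lower}
\max\{\|PWv\|,\|QW^\top u\|\}\le2\hat\sigma_1s.
\end{equation}
Indeed, write $v=(\hat v^\top v)\hat v+w$, where $\|w\|\le s$. Then $PWv=P\tilde Mv=(\hat v^\top v)\hat\sigma_1P\hat u+P\tilde Mw$, and both terms have norm at most $\hat\sigma_1s$. The other bound follows by transposition.

In the example $W=n^{-1}\sum_iE_i^\top$, so $Wv\sim\mathcal N(0,\frac{p+1}nI)$. Thus $\|Wv\|^2$ and $\|PWv\|^2$ are both $(1+o_P(1))n^3$, and $u^\top Wv=O_P(n^{1/2})$. Also $\E\|W\|_F^2=2p^2/n$, so $\hat\sigma_1=(1+o_P(1))n^2$. From $\hat\sigma_1\ge\|\tilde Mv\|=\|pu+Wv\|$ we get
\[
\hat\sigma_1^2-\sigma_1^2\ge2p\,u^\top Wv+\|Wv\|^2=(1+o_P(1))n^3.
\]
Dividing by $\hat\sigma_1+\sigma_1$, and using Eq.~\eqref{eq:lower} for $s$, gives
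\[
\hat\sigma_1-\sigma_1\ge(\tfrac12+o_P(1))\,n,\qquad s\ge(\tfrac12+o_P(1))\,n^{-1/2}.
\]
For every constant $C$, both inequalities in Eq.~\eqref{eq:printed} therefore fail with probability tending to one.

The error is in Step~2 of the proof in \citet{CT}. Squared sub-Gaussian norms are added there over the coordinates of a noise column, although these coordinates are dependent. In effect $y^\top\Sigma_ky$ is replaced by $\sum_jy_j^2\Sigma_k(j,j)$. For $y=v$ in our example, these two numbers are $p+1$ and $2$.

\section{Conclusion}

At the signal strength considered by \citet{CT}, two Frobenius norms suffice to analyze KRO-PRO-FAC. The norm of the whole noise matrix shows that the signal is separated from the noise, and the norm of its tangent component gives the rate. This simplification relies on $\|W\|_F$ being small compared with $\sigma_d$, and spectral norm estimates remain the natural tool for weaker signals. The example of Section~\ref{sec:example} also raises the question of how much of the loss caused by correlated noise can be recovered by weighting the SVD step.

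\begin{thebibliography}{99}
\bibitem[Bahmani(2025)]{Bahmani} Bahmani, S. (2025) Variational tail bounds for norms of random vectors and matrices. arXiv:2503.17300.
\bibitem[Bhatia(1997)]{Bhatia} Bhatia, R. (1997) \emph{Matrix Analysis}. Springer.
\bibitem[Cai and Zhang(2018)]{CZ} Cai, T. T. and Zhang, A. (2018) Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics. \emph{Ann. Statist.}, \textbf{46}, 60--89.
\bibitem[Cand\`es and Recht(2009)]{CR} Cand\`es, E. J. and Recht, B. (2009) Exact matrix completion via convex optimization. \emph{Found. Comput. Math.}, \textbf{9}, 717--772.
\bibitem[Chen and Tang(2024)]{CT} Chen, Y.-J. and Tang, M. (2024) Regression for matrix-valued data via Kronecker products factorization. arXiv:2404.19220.
\bibitem[Dartois and McKenna(2026)]{DM} Dartois, S. and McKenna, B. (2026) A moment-based approach to the injective norm of random tensors. arXiv:2603.01342.
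\bibitem[Ding and Cook(2018)]{DC} Ding, S. and Cook, R. D. (2018) Matrix variate regressions and envelope models. \emph{J. R. Statist. Soc. B}, \textbf{80}, 387--408.
\bibitem[Hsu et al.(2012)]{HKZ} Hsu, D., Kakade, S. M. and Zhang, T. (2012) A tail inequality for quadratic forms of subgaussian random vectors. \emph{Electron. Commun. Probab.}, \textbf{17}. arXiv:1110.2842.
\bibitem[Huang(2026)]{Huang} Huang, L. (2026) Revisiting CUR perturbation analysis: a local tangent-space expansion. arXiv:2605.13437.
\bibitem[Liu et al.(2025)]{LPC} Liu, Z., Power, S. and Chen, Y. (2025) A new proof of sub-Gaussian norm concentration inequality. arXiv:2503.14347.
\bibitem[Van Loan and Pitsianis(1993)]{VLP} Van Loan, C. F. and Pitsianis, N. (1993) Approximation with Kronecker products. In \emph{Linear Algebra for Large Scale and Real-Time Applications}, 293--314. Kluwer.
\bibitem[Vershynin(2018)]{Ver} Vershynin, R. (2018) \emph{High-Dimensional Probability}. Cambridge University Press.
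\bibitem[Vu et al.(2020)]{VCR} Vu, T., Chunikhina, E. and Raich, R. (2020) Perturbation expansions and error bounds for the truncated singular value decomposition. arXiv:2009.07542.
\bibitem[Wedin(1972)]{Wedin} Wedin, P.-\AA. (1972) Perturbation bounds in connection with singular value decomposition. \emph{BIT}, \textbf{12}, 99--111.
\end{thebibliography}

\appendix
\section{Proofs of Stated Results}

\subsection{Proof of Theorem~\ref{thm}}

We use Weyl's inequality: adding $B$ to a matrix changes each ordered singular value by at most $\|B\|$ \citep[Problem~III.6.13]{Bhatia}. We may take $n$ large, since $\rho_n>0$ and finitely many $n$ are covered by enlarging $C$.

\medskip\noindent\textbf{Step 1: Only the tangent component matters.}
We claim that if $\|W\|_F\le\sigma_d/4$, then
\begin{equation}\label{eq:det}
\max_{k\le d}|\hat\sigma_k-\sigma_k|\le\|T\|_F,\qquad s\le2\|T\|_F/\sigma_d .
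\end{equation}
The matrices $M$ and $N$ have orthogonal column spaces and orthogonal row spaces, and $\|N\|\le\sigma_d/4$. So the $d$ largest singular values of $M+N$ are $\sigma_1,\dots,\sigma_d$. Weyl's inequality for $\tilde M=(M+N)+T$ gives the first bound.

Next apply $P$ to $\hat U\hat D=\tilde M\hat V$, and $Q$ to $\hat V\hat D=\tilde M^\top\hat U$. Since $PM=0$, $MQ=0$ and $N=PN=NQ$,
\[
P\hat U\hat D=PT\hat V+NQ\hat V,\qquad Q\hat V\hat D=QT^\top\hat U+N^\top P\hat U.
\]
Taking spectral norms gives $\hat\sigma_ds\le\|T\|_F+\sigma_ds/4$. As $\hat\sigma_d\ge\sigma_d-\|W\|\ge3\sigma_d/4$, the second bound follows.

\medskip\noindent\textbf{Step 2: A Gaussian integral.}
Let $Z$ be a random vector with $\E e^{\langle z,Z\rangle}\le e^{\langle z,Sz\rangle/2}$ for all $z$, where $S\ne0$ is positive semidefinite. We claim that
\begin{equation}\label{eq:tail}
\PP\bigl(\|Z\|^2>2\tr S+4\|S\|t\bigr)\le e^{-t},\qquad t>0.
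\end{equation}
Rescale so that $\|S\|=1/2$, and let $\lambda_j$ be the eigenvalues of $S$. For a standard normal vector $g$ independent of $Z$,
\[
\E e^{\|Z\|^2/2}=\E e^{\langle g,Z\rangle}\le\E e^{\langle g,Sg\rangle/2}=\prod_j(1-\lambda_j)^{-1/2}\le e^{\tr S},
\]
because $1-x\ge e^{-2x}$ on $[0,1/2]$. Markov's inequality gives Eq.~\eqref{eq:tail}.

\medskip\noindent\textbf{Step 3: Two Frobenius norms.}
For any $B=R(A)$, Eq.~\eqref{eq:ols}, independence and Eq.~\eqref{eq:mgf} give
\[
\E e^{\langle B,W\rangle}=\prod_i\E e^{\langle\Sigma^{1/2}Ac_i,\,\xi_i\rangle}\le\exp\Bigl(\frac K2\sum_ic_i^\top A^\top\Sigma Ac_i\Bigr)=e^{K\langle B,\Gamma B\rangle/2}.
\]
So Step~2 applies to $W$, viewed as a vector, with $S=K\Gamma$. Since $\langle B,T\rangle=\langle\Pi B,W\rangle$, it also applies to $T$ with $S=K\Pi\Gamma\Pi$. Take $t=4\ln n$. With probability at least $1-2n^{-4}\ge1-n^{-3}$,
\begin{equation}\label{eq:event}
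\|W\|_F^2\le16K(\tr\Gamma+\|\Gamma\|\ln n),\qquad\|T\|_F^2\le16K\rho_n^2 .
\end{equation}
The Kronecker form of $\Gamma$ gives $\tr\Gamma\le q_1q_2\tr\Sigma/(cn)$ and $\|\Gamma\|\le\|\Sigma\|/(cn)$. Also $\|\Sigma\|\le\tr\Sigma\le\omega p_1p_2$. On the event \eqref{eq:event}, therefore,
\[
\|W\|_F^2\le16K\omega\,p_1p_2\,\frac{q_1q_2+\ln n}{cn}=o(\sigma_d^2).
\]
Thus Step~1 applies for large $n$, and it gives Eq.~\eqref{eq:main} because $\sigma_d=\Theta(\sqrt{p_1p_2})$. Finally, the bound on the rank of $\Pi$ gives
\[
\rho_n^2\le\frac{\|\Sigma\|}{cn}\bigl(d(p_1q_1+p_2q_2)+\ln n\bigr),
\]
and Eq.~\eqref{eq:rho} follows from $\ln n=O(p_1q_1)$. \qed

\subsection{Proof of Corollary~\ref{cor}}

Since $\hat M=\hat U\hat U^\top(M+T+N)$,
\[
\hat M-M=\hat U\hat U^\top T+\hat U(P\hat U)^\top N-(I-\hat U\hat U^\top)UU^\top M .
\]
Both $P\hat U$ and $(I-\hat U\hat U^\top)U$ have norm $\|\sin\Theta(U,\hat U)\|\le s$. Hence
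\[
\|\hat\nu-\nu\|_F=\|\hat M-M\|_F\le\|T\|_F+s\|N\|_F+s\|M\|_F .
\]
Divide by $\|\nu\|_F=\|M\|_F\ge\sigma_d$. For large $n$, on the event \eqref{eq:event}, we have $\|N\|_F\le\sigma_d/4$, and Eq.~\eqref{eq:det} bounds the quotient by $4\|T\|_F/\sigma_d=O(\rho_n/\sqrt{p_1p_2})$. The last assertion follows from Eq.~\eqref{eq:rho}. \qed

\subsection{Proof of Proposition~\ref{prop}}

Suppose that $\|W\|_F\le\sigma_1/4$. Write $T=a\,uv^\top+T'$, where $a=u^\top Wv$ and $T'=PWvv^\top+uu^\top WQ$. By Eq.~\eqref{eq:lower}, $\|T'\|_F\le4\hat\sigma_1s\le5\sigma_1s$. The matrix $\tilde M-T'=(\sigma_1+a)uv^\top+N$ has spectral norm $\sigma_1+a$, because $|a|$ and $\|N\|$ are at most $\sigma_1/4$. So $|a|\le|\hat\sigma_1-\sigma_1|+\|T'\|_F$, and
\[
\|T\|_F\le|\hat\sigma_1-\sigma_1|+10\sigma_1s.
\]
By the hypothesis and Step~3 above, there is thus a constant $C'$ with $\PP(\|T\|_F>C'b_n)\le2n^{-3}$ for large $n$.

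Now $T$ is a centered Gaussian vector with covariance $S=\Pi\Gamma\Pi$. It satisfies $\E\|T\|_F^2=\tr S$ and $\E\|T\|_F^4\le3(\tr S)^2$. The Paley--Zygmund inequality, $\PP(Y>\E Y/2)\ge(\E Y)^2/(4\E Y^2)$ for $Y\ge0$, gives
\[
\PP\bigl(\|T\|_F^2>\tfrac12\tr S\bigr)\ge\tfrac1{12}.
\]
Projecting $T$ on a leading eigenvector of $S$ gives, for large $n$,
\[
\PP\bigl(\|T\|_F^2>\|S\|\ln n\bigr)\ge\PP(\chi_1^2>\ln n)\ge n^{-1}.
\]
Both probabilities exceed $2n^{-3}$. Hence $(C'b_n)^2\ge\max\{\tfrac12\tr S,\|S\|\ln n\}\ge\rho_n^2/3$. The final assertion follows by taking $b_n=\varepsilon_n$ in one direction and applying Theorem~\ref{thm} in the other. \qed

\end{document}
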